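# How Much Nesting Does Boosting Need? Tight Bounds for Trees of Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A matryoshka is a decision tree whose nodes are decision trees, and so on for $L$ levels, down to probabilistic weak classifiers. We determine the smallest training error that a matryoshka can guarantee, jointly in its nesting level, its size $T$, its run time $R$ and the edge $\varepsilon$ of the weak learner. The upper and lower bounds agree up to absolute constant factors in $\ln T$ and $\ln R$, and the lower bound allows trees of any shape.

For constant error and fixed $L\ge2$, the least size is $\exp\Theta(\varepsilon^{-1/(L-1)})$. With polynomial run time it is $\exp\Theta(\varepsilon^{-2/L})$, and more time does not help until $\ln R$ reaches $\varepsilon^{-1/L}$. We also show that reusing the outputs of deterministic classifiers and subtrees saves at most half a level in the least size.

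## 1 Introduction

Decision trees are cheap to evaluate, but they are poor boosters. From a weak learner with edge $\varepsilon$, a tree with $T$ nodes can guarantee error $T^{-\Theta(\varepsilon^2)}$ and no better [1, 2]. Grossmann [1] proposed to repair this by nesting trees inside trees. He derived upper bounds for each nesting level and compared them numerically. These bounds never fall below order $1/T$, and they leave open what nesting can achieve, which subtrees should be used, and whether fast evaluation survives.

We answer these questions with one pair of matching bounds, Theorem 1. It has the following consequences.

| Levels | Best error as $T\to\infty$ | $\ln T$ for error $1/3$ | The same, with run time $\mathrm{poly}(1/\varepsilon)$ |
|---|---|---|---|
| 1 | $T^{-\Theta(\varepsilon^2)}$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |
| 2 | $T^{-\Theta(\varepsilon^2\ln T)}$ | $\Theta(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-1})$ |
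| 3 | $\exp(-T^{\Theta(\varepsilon)})$ | $\Theta(\varepsilon^{-1/2})$ | $\Theta(\varepsilon^{-2/3})$ |
| fixed $L\ge4$ | $\exp(-T^{\Theta(1)})$ | $\Theta(\varepsilon^{-1/(L-1)})$ | $\Theta(\varepsilon^{-2/L})$ |

Recursive voting goes back to Schapire [3] and Freund [4]. Amplification by AND and OR gates is studied by Valiant [5], Boppana [6] and Ajtai [7]. The closest work concerns the *coin problem*, which asks for the sign of a small bias. For constant error, AND/OR formulas of fixed depth $L$ solve it in size $\exp\Theta(\varepsilon^{-1/(L-1)})$. See [8, 9, 10] for constructions and [11, 12] for lower bounds. Such formulas are matryoshki, so the upper bounds in the last two columns come from known constructions.

The known lower bounds do not settle our problem. A matryoshka of level $L$ converts to an AND/OR circuit of depth $L+1$, and this extra level is needed in general, since it computes parity on about $(\log T)^L$ bits. The conversion also forgets the run time.

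We therefore analyze the trees directly, bounding how fast the probability of an output can change with the bias. This kind of induction is Boppana's [6]. The bound for a single tree is essentially that of O'Donnell and Servedio [13], and related estimates for disjoint blocks of samples appear in [14, 15]. Our new ingredient is a two-term estimate that survives nesting through arbitrary trees. It shows that an intermediate level gains, up to a constant, either what a vote gains or what a cascade gains, and cannot multiply the two.

Section 2 states the main bound. Section 3 reduces boosting to the coin problem. Section 4 proves the lower bound and Section 5 builds matryoshki that attain it. Section 6 treats deterministic classifiers.

## 2 Probabilistic weak learners and matryoshki

We use the model of [1]. Examples $X_n$ have labels $y_n=\pm1$ and weights $D(n)$ summing to one. At each call, a probabilistic classifier independently returns $y$ with probability $q(y,X)$. A *weak learner with edge $\varepsilon$* returns, for any weights, a classifier satisfying
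$$\sum_n D(n)\,q(-y_n,X_n)\le\tfrac12-\varepsilon .$$
We take $0<\varepsilon\le1/4$, and assume that the booster knows $\varepsilon$ and the probabilities $q$. The *noise learner* always returns the classifier that is right with probability $\frac12+\varepsilon$ on every example.

**Definition.** A matryoshka of level $0$ is a weak classifier. A matryoshka of level $L$ is a binary decision tree, with leaves labelled $\pm1$, whose nodes hold matryoshki of level $L-1$. Its *size* $T$ is the number of places holding a weak classifier. Its *run time* $R\le T$ is the largest number of weak classifiers evaluated in one run.

One-node trees are allowed, so each level includes the previous ones. Subtrees may have different shapes and sizes. The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 2.1 Bound on the expected error

Let $s\ge r\ge1$. These are the logarithms of the size and of the run time, per level. Put
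$$M=\max(\sqrt s,r),\qquad \Lambda=\varepsilon\sqrt{sr}\,M^{L-3},\qquad \psi(x)=\frac{s^2}{r}(e^x-1)^2+s\min(rx^2,x),$$
and
$$U_L(s,r)=\min\bigl(\Psi_L,\ \varepsilon^2e^{Lr}\bigr),\qquad
\Psi_L=\begin{cases}\varepsilon^2s^L,&L=1,2,\\ \psi(\Lambda),&L\ge3.\end{cases}$$

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for all $L\ge1$, $s\ge r\ge1$ and $0<\varepsilon\le1/4$.*

*(a) From any weak learner with edge $\varepsilon$, one can build a matryoshka of level $L$, size at most $e^{CLs}$ and run time at most $e^{CLr}$, with expected training error at most $e^{-U_L(s,r)}$.*

*(b) With the noise learner and two classes of equal weight, every matryoshka of level $L$, size at most $e^{Ls}$ and run time at most $e^{Lr}$ has an expected error $\delta$ satisfying*
$$4\delta(1-\delta)\ge e^{-U_L(Cs,Cr)}.$$

For $K\ge1$, replacing $(s,r)$ by $(Ks,Kr)$ increases $U_L$ at least as much as replacing $\varepsilon$ by $K^{L/3}\varepsilon$ in its formula. Replacing $\varepsilon$ by $K\varepsilon$ multiplies $U_L$ by at least $K$. **Both proofs may therefore lose a factor $C^L$ in $\varepsilon$ or in $U_L$.**

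### 2.2 Size as a function of the run time

Taking $r=s$ gives the error column of the table. For constant error and $L\ge2$, set $Y=\varepsilon sM^{L-2}$. Then $\Psi_2=Y^2$, while for $L\ge3$ we have $Y^2=\Lambda^2\max(s^2/r,sr)$. It follows that
$$Y\le1\ \Rightarrow\ \Psi_L\le4Y^2,\qquad Y\ge1\ \Rightarrow\ \Psi_L\ge1.$$
The second implication uses that $sr\Lambda^2\ge1$ forces $s\Lambda\ge1$. Solving $Y=\Theta(1)$ gives the following.

**Corollary.** *Fix $L\ge2$, let $\varepsilon\to0$, and allow run time $R\ge C^L\varepsilon^{-2}$. The least size that guarantees error $1/3$ satisfies*
$$\ln T=\begin{cases}
\Theta(\varepsilon^{-2/L}),&\ln R\le\varepsilon^{-1/L},\\
\Theta\bigl(\varepsilon^{-1}(\ln R)^{-(L-2)}\bigr),&\varepsilon^{-1/L}\le\ln R\le\varepsilon^{-1/(L-1)},\\
\Theta(\varepsilon^{-1/(L-1)}),&\ln R\ge\varepsilon^{-1/(L-1)}.
\end{cases}$$

The first case is attained in time $C^L\varepsilon^{-2}$ by the votes of Section 5.1. Two remarks extend the corollary.

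- It also holds for expected run time. Cutting every tree at depth $100R$ adds at most $1/100$ to the error, by Markov's inequality. The worst-case run time is then at most $(100R)^L$.
- Without a time limit, Theorem 1 gives $\ln T=\Theta(L\varepsilon^{-1/(L-1)})$ uniformly for $2\le L\le\ln(1/\varepsilon)$. Thus $\Theta(\ln(1/\varepsilon))$ levels are necessary and sufficient for polynomial size.

## 3 Boosting property

A *skeleton* is a matryoshka whose weak classifiers are replaced by variables $z_1,\dots,z_K$. A variable may occur at several places, provided that no run reads it twice. The skeleton is *monotone* if its output is nondecreasing in every variable. The next lemma is the potential argument of Freund [4].

**Lemma 1.** *Any weak learner with edge $\varepsilon$ can fill a monotone skeleton so that its expected training error is at most its error with the noise learner.*

*Proof.* Let $\Phi_n(\eta_{n,1},\dots,\eta_{n,K})$ be the probability of misclassifying example $n$ when the variables are independent and $z_t$ is wrong with probability $\eta_{n,t}$. This function is affine in each argument, and nondecreasing by monotonicity.

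Start with every argument equal to $\frac12-\varepsilon$. At step $t$, train $h_t$ with weights proportional to $D(n)\,\partial_t\Phi_n$, or with any weights if these all vanish. Then replace $\eta_{n,t}$ by $q_t(-y_n,X_n)$. The sum $\sum_nD(n)\Phi_n$ changes by
$$\sum_nD(n)\,\partial_t\Phi_n\,\bigl(q_t(-y_n,X_n)-\tfrac12+\varepsilon\bigr)\le0 .$$
After step $K$, this sum is the expected training error. ∎

Both parts of Theorem 1 now concern only the noise learner.

## 4 Lower bound for nested trees

Let every weak classifier return $+1$ independently with probability $p\in[\frac12-\varepsilon,\frac12+\varepsilon]$. The endpoints $p_\pm$ correspond to the two labels. Write $H$ for the binary entropy and $d(b\|a)$ for the binary relative entropy, both in nats.

Working upwards, delete nodes with constant output, and replace any subtree whose leaves all have the same label by a leaf. This preserves the error and increases neither size nor run time. If the result is constant, then $\delta=1/2$ and there is nothing to prove.

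Otherwise, let $T_v,R_v$ be the size and run time of the matryoshka at node $v$ of a tree. Then $T=\sum_vT_v$, and $R$ is the largest sum of the $R_v$ along a path. To see the second claim, note that a path with the largest sum ends at a node with two leaves of opposite labels. By induction, both outputs of every matryoshka are attained by longest runs.

### 4.1 Two budgets

Put
$$\kappa=T^{1/s}R^{1/r},\qquad \tau_v=(T_v/T)^{1/s},\qquad \theta_v=(R_v/R)^{1/r}.$$
The value of $\kappa$ for the matryoshka at $v$ is thus $\kappa_v=\kappa\tau_v\theta_v$, and $\tau_v,\theta_v\le1$.

Let $Q$ be any distribution on the leaves of the outer tree. Write $Q_v$ for the probability of reaching $v$, and $H_v$ for the entropy of the branch taken there.

**Lemma 2.** *For every set $A$ of nodes, $\sum_{v\in A}Q_vH_v\le\ln(|A|+1)$. Moreover,*
$$\sum_vQ_v\tau_vH_v\le2s,\qquad \sum_vQ_v\theta_v^{\,r}\le1. \tag{1}$$

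*Proof.* Draw the branches at all nodes independently in advance. Given the branches outside $A$, at most $|A|+1$ leaves are reachable. The conditional entropy of the leaf is therefore at most $\ln(|A|+1)$. By the chain rule, it equals $\sum_{v\in A}Q_vH_v$.

At most $t^{-s}$ nodes have $\tau_v>t$. Hence the first sum in (1) is at most $\int_0^1\ln(1+t^{-s})\,dt\le s+\ln2$. The second inequality holds because $\sum\theta_v^r\le1$ along every path. ∎

Call a node *ordinary* if its rarer branch has probability $e^{-y}$ with $\theta_v\le e^{-y/(4r)}$. Then
$$\begin{aligned}
&\theta_v\sqrt y\le C\sqrt r\ \text{ and }\ \theta_vy\le Cr&&\text{at an ordinary node},\\
&e^{-y/4}\le\theta_v^{\,r}&&\text{at any other node}.
\end{aligned}\tag{2}$$

We also need two scalar estimates.

**Lemma 3.** *Let $a=e^{-y}\le1/2$, $b\in[0,1]$ and $d=d(b\|a)$. Then*
$$|b-a|\le C\bigl(d+\sqrt{H(b)\,d/y}\bigr), \tag{3}$$
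$$|b-a|\,y\le C\bigl(d+e^{-y/4}\bigr). \tag{4}$$

*Proof.* Taylor's formula gives $d\ge(b-a)^2/(2\max(a,b))$. If $|b-a|\ge a/2$, this yields $|b-a|\le6d$. Otherwise $(b-a)^2\le3ad$ and $H(b)\ge H(a/2)\ge ay/2$. This proves (3).

If $b\le\sqrt a$, then $|b-a|y\le ye^{-y/2}\le Ce^{-y/4}$. If $b>\sqrt a$, then
$$d\ge b\ln(b/a)-b+a\ge b\,(y/2-1+e^{-y/2})\ge cby,$$
because $y\ge\ln2$. This proves (4). ∎

### 4.2 Bound for the inner trees

Let $f(p)$ be the probability that a matryoshka returns $+1$. Define its *rarity* $w$ and its *sensitivity* $\sigma$ by
$$w=-\ln\min(f,1-f)\ge\ln2,\qquad \sigma=\frac{|f'|}{\min(f,1-f)} .$$
The function $w(p)$ is Lipschitz, and $|w'|=\sigma$ almost everywhere.

**Lemma 4.** *At level $1$, $\sigma\le C\kappa(\sqrt{sw}+w)$. At level $\ell\ge2$,*
$$\sigma\le C^\ell\kappa\,\sqrt s\,M^{\ell-2}\bigl(\sqrt{sw}+\sqrt r\,w\bigr).$$

*Proof.* Fix $p$, and let $Q$ be the law of the leaf conditioned on the rarer output. At node $v$, let $a_v=e^{-y_v}\le1/2$ be the probability of the rarer branch. Let $b_v$ be the probability of that branch under $Q$, and put $d_v=d(b_v\|a_v)$.

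Conditioning on an event of probability $e^{-w}$ has relative entropy $w$. The chain rule therefore gives
$$\sum_vQ_vd_v=w. \tag{5}$$
The logarithmic derivative of the probability of this event is the $Q$-average of the logarithmic derivatives of its leaves. Hence
$$\sigma=\Bigl|\sum_vQ_v\frac{(b_v-a_v)\,a_v'}{a_v(1-a_v)}\Bigr|\le2\sum_vQ_v|b_v-a_v|\,\sigma_v. \tag{6}$$

At level $1$ we have $\sigma_v\le4$. Equations (3), (5) and (6), with Lemma 2 and Cauchy–Schwarz, give $\sigma\le C(w+\sqrt{w\ln(T+1)})$. Since $\ln(T+1)\le2sT^{1/s}$, the first claim follows.

For the induction, suppose that every node satisfies $\sigma_v\le\kappa_v(G\sqrt{y_v}+Ey_v)$. At an ordinary node, (2) and (3) give
$$\theta_v|b_v-a_v|(G\sqrt{y_v}+Ey_v)\le C(G+E\sqrt r)\bigl(\sqrt{H_vd_v}+\sqrt r\,d_v\bigr).$$
At any other node, (2) and (4) bound the same expression by $C(G+E)(d_v+\theta_v^r)$.

Multiply by $\kappa Q_v\tau_v$ and sum over the nodes. By (1) and (5),
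$$\sum_vQ_v\tau_v\sqrt{H_vd_v}\le\sqrt{2sw},\qquad \sum_vQ_v(d_v+\theta_v^r)\le w+1\le Cw .$$
We obtain
$$\sigma\le C\kappa\,(G+E\sqrt r)\bigl(\sqrt{sw}+\sqrt r\,w\bigr). \tag{7}$$
At level $1$, the quantity $G+E\sqrt r$ is at most $C\sqrt s$. By (7), each further level multiplies it by at most $C(\sqrt s+r)\le2CM$. ∎

### 4.3 Bound for the outer tree

We now prove Theorem 1(b). Let $P_\pm$ be the laws of the leaf under the two labels. For any law $Q$, Cauchy–Schwarz and Jensen's inequality give
$$2\sqrt{\delta(1-\delta)}\ \ge\ \sum_{\text{leaves}}\sqrt{P_+P_-}\ \ge\ \exp\Bigl(-\tfrac12\mathrm{KL}(Q\|P_+)-\tfrac12\mathrm{KL}(Q\|P_-)\Bigr). \tag{8}$$
It suffices to find a law $Q$ close to both.

First unfold the whole matryoshka into one tree of depth $R$, and let $Q$ be its law at $p=1/2$. Each evaluation contributes at most $C\varepsilon^2$ to each divergence. This proves the bound with the term $\varepsilon^2e^{Lr}$. For $L=1$, the expected depth under $Q$ is at most $\log_2(T+1)$, which proves the bound with $\Psi_1$.

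Now let $L\ge2$. By Lemma 4, the nodes of the outer tree satisfy
$$\sigma_v\le\kappa_vE\bigl(\sqrt{kw_v}+w_v\bigr),$$
where $(E,k)=(C,s)$ if $L=2$, and $(E,k)=(C^L\sqrt{sr}\,M^{L-3},\,s/r)$ if $L\ge3$. In both cases $k\ge1$.

For each node, choose $p_v\in[p_-,p_+]$ minimizing $w_v$, and call the minimum $y_v$. Let $Q$ be the law obtained by running every node $v$ at its own parameter $p_v$. Then $H_v\ge y_ve^{-y_v}$.

Fix a sign, and put $\Delta_v=w_v(p_\pm)-y_v\ge0$. Either the rarer branch is the same throughout the interval, or the node is balanced at $p_v$. In both cases the divergence at $v$ is
$$d_v=d\bigl(e^{-y_v}\,\big\|\,e^{-y_v-\Delta_v}\bigr)\le Ce^{-y_v}\min(\Delta_v,\Delta_v^2). \tag{9}$$
Here we used $d(b\|a)\le b\ln(b/a)$ for $b\ge a$ and, when $\Delta_v\le1$, the bound $d(b\|a)\le(b-a)^2/(a(1-a))$.

The logarithmic derivative of $\sqrt{w_v}+\sqrt k$ has absolute value at most $\kappa_vE/2$. Put
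$$\beta=e^{\kappa E\varepsilon}-1,\qquad \beta_v=\tau_v\theta_v\beta,\qquad \zeta_v=(\sqrt{y_v}+\sqrt k)\,\beta_v.$$
By convexity, $e^{\kappa_vE\varepsilon}-1\le\beta_v$. Integrating over an interval of length at most $2\varepsilon$ gives
$$\Delta_v\le2\sqrt{y_v}\,\zeta_v+\zeta_v^2 .$$
If $\zeta_v\le\sqrt{y_v}$, then $\Delta_v^2\le9y_v\zeta_v^2$. Otherwise $\Delta_v\le3\zeta_v^2$. Thus
$$\min(\Delta_v,\Delta_v^2)\le C\min\bigl(y_v\zeta_v^2,\ \sqrt{y_v}\,\zeta_v+\zeta_v^2\bigr).$$
Now $\zeta_v\le2\sqrt k\,\beta_v$ when $y_v\le k$, and $\zeta_v\le2\sqrt{y_v}\,\beta_v$ when $y_v>k$. In either case (9) becomes
$$d_v\le Cy_ve^{-y_v}\bigl[k\beta_v^2+\min(y_v\beta_v^2,\beta_v)\bigr].$$

By (1) and (2),
$$\sum_vQ_v\tau_v\,y_ve^{-y_v}\le2s,\qquad \sum_vQ_v\tau_v\theta_v\,y_v^2e^{-y_v}\le Csr .$$
In the second sum, ordinary nodes have $\theta_vy_v\le Cr$, and the others have $y_v^2e^{-y_v}\le C\theta_v^r$. Consequently,
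$$\mathrm{KL}(Q\|P_\pm)=\sum_vQ_vd_v\le C\bigl[sk\beta^2+s\min(r\beta^2,\beta)\bigr]. \tag{10}$$

Finally, $\kappa\le e^{2L}$. For $L=2$ we have $\beta\le C\varepsilon$, so (10) is at most $C\varepsilon^2s^2$. For $L\ge3$ we have $\beta=e^x-1$ with $x\le C^L\Lambda$. If $x\le1$, then $\beta\le2x$. If $x>1$, the first term of (10) dominates. Either way, (10) is at most $C\psi(C^L\Lambda)$. Together with (8), this proves Theorem 1(b). ∎

## 5 Building a matryoshka

We construct a random monotone skeleton whose average error is small under each label. Some realization then has a weighted error at least as small, and Lemma 1 applies to it. Doubling $s$ and $r$ if necessary, we assume $r\ge2$.

Copies of a random skeleton are drawn independently, with fresh variables. The *dual* of $F$ is $-F(-z)$, which is again monotone. An AND or an OR of $n$ skeletons is a tree with $n$ nodes, which we call a *cascade*.

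We will also *graft* trees. To run $k$ trees in succession, attach the next tree, with the same variables each time, at every current leaf. If each has at most $n$ leaves, the result is one tree with at most $n^k$ leaves. It can return any monotone function of the $k$ outputs without adding a level.

The size of our skeleton is at most the product over levels of the numbers of leaves. Its run time is at most the product of the depths.

### 5.1 Votes

A *vote of strength $\lambda$* errs with probability $1/(1+e^\lambda)$ under each label. A weak classifier has strength at least $4\varepsilon$. Put $\phi(\lambda)=\min(\lambda,\lambda^2)$.

Let $n$ be odd, and let $S$ be a sum of $n$ fair signs. The majority of $n$ votes has a strength $\lambda'$ satisfying
$$e^{\lambda'}=\frac{\mathbb E\,e^{\lambda|S|/2}}{\mathbb E\,e^{-\lambda|S|/2}}\ \ge\ \max\bigl(e^{\lambda\mathbb E|S|/2},\ \cosh^n(\lambda/2)\bigr).$$
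Since $\mathbb E|S|\ge c\sqrt n$ and $\ln\cosh(\lambda/2)\ge c\phi(\lambda)$, we get
$$\lambda'\ge c\sqrt n\,\lambda,\qquad \phi(\lambda')\ge cn\,\phi(\lambda). \tag{11}$$
From now on, the number of inputs to a majority is rounded up to an odd integer.

Nesting $L$ majorities of $n$ votes gives size at most $2^{nL}$, run time at most $n^L$ and error at most $\exp(-c^L\varepsilon^2n^L)$. Taking $n=\min(s,e^r)$ proves Theorem 1(a) when $L\le2$ or $s\ge e^r$. We now assume $L\ge3$ and $s\le e^r$.

### 5.2 Detectors

A *$(w,x)$-detector* returns $+1$ with probability $e^{-w}$ under the label $+1$, and with probability $e^{-w-x}$ under the label $-1$.

It is enough to have a first probability at least $e^{-w}$ and a ratio at least $e^x$. Indeed, randomly replacing the skeleton by the constant $+1$ lowers the ratio and raises the first probability. Randomly replacing it by $-1$ then scales both probabilities down.

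We use three operations, each taking one level.

**From votes to a detector.** Take the AND of $\lceil r\rceil$ majorities, each of $s/r$ votes of strength $\lambda$. This is one tree of depth $O(s)$. It accepts a positive example with probability at least $2^{-\lceil r\rceil}$. By (11), it yields a $(2r,\,c\lambda\sqrt{sr})$-detector.

**From a detector to a detector.** Start with a $(2r,x)$-detector and let $1/4\le w\le2r$. Put $b=e^{-2r-x}$, and take the largest $n$ such that $(1-b)^n\ge e^{-w}$. Then $1\le n\le we^{2r+x}$. The AND of $n$ duals accepts, under the two labels, with probabilities
$$f_+=(1-b)^n\in[e^{-w},e^{-w/2}],\qquad f_-=(1-be^x)^n\le f_+^{\,e^x}. \tag{12}$$
This cascade yields a $(w,wx/2)$-detector.

**From a detector to a vote.** Start with a $(w,x)$-detector and form a decision list of $\lceil(2+x)e^w\rceil$ nodes. Each node is, with equal probabilities, a detector or its dual. A detector ends the list with output $+1$ if it returns $+1$. A dual ends it with output $-1$ if it returns $-1$. The last leaf has a random label. Call this list a *duel*.

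The last leaf is reached with probability $z\le e^{-1-x/2}$. The correlation of the output with the label is
$$(1-z)\tanh(x/2)\ge\tanh(x/4),$$
where the inequality is equivalent to $z\le1/(2\cosh^2(x/4))$. A duel is therefore a vote of strength at least $x/2$.

### 5.3 The inner levels

For a sufficiently small $c$, put $x=\min(c^L\Lambda,\,2Lr)$. We build a $(2r,x)$-detector of level $L-2$.

- If $M=\sqrt s$, use $L-3$ levels of majorities of $s$ votes, and then convert the votes to a detector.
- If $M=r$, convert the weak classifiers to a $(2r,\,x/r^{L-3})$-detector. Then apply $L-3$ cascades with $w=2r$, each of which multiplies the second parameter by $r$.

In the second case, the successive second parameters sum to at most $2x\le4Lr$. In both cases, using $s\le e^r$, the size is $e^{O(Ls)}$ and the run time is $e^{O(Lr)}$.

### 5.4 The last two levels

We show that two more levels reach error $\exp(-c\psi(x/4))$. Let $x_0$ be a sufficiently large absolute constant.

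**Case $x\le x_0$.** Use the better of two constructions.

In the first, graft $s/r$ duels and return their majority. At the last level, take the majority of $s$ copies. By (11), the strength is at least $c(s^2/r)x^2$.

In the second, put $w=\min(r,x_0/x)\ge1$ and apply a cascade to get a $(w,wx/2)$-detector. At the last level, graft $s/w$ duels and return their majority. Since $wx\le x_0$, the strength is at least
$$c\,(s/w)(wx)^2\ge cs\min(rx^2,x).$$
The better of the two has strength at least $c\psi(x/4)$. Every tree used has $e^{O(s)}$ leaves and depth $e^{O(r)}$.

**Case $x>x_0$.** We use the fact that a majority of $k$ independent answers, each wrong with probability at most $\eta\le1/2$, is wrong with probability at most $(4\eta(1-\eta))^{k/2}$.

By (12), a cascade with $w=1/4$ errs with probability at most $1/4$ on positive examples and at most $\exp(-e^x/8)$ on negative ones. At level $L-1$, graft $k$ such cascades, with $k$ the rounded value of $s/(r+x)$, and return their majority. The two errors become at most $e^{-k/8}$ and $\exp(-ke^x/20)$.

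An OR of $\lceil e^x\rceil$ copies has both errors at most $\exp(-ke^x/30)$. At level $L$, graft $k'$ such ORs, with $k'$ the rounded value of $s/x$, and return their majority. Both errors are now at most $\exp(-ckk'e^x)$, and
$$kk'e^x\ \ge\ \frac{s^2e^x}{x(r+x)}\ \ge\ c\,\frac{s^2}{r}\,e^{x/2}\ \ge\ c\,\psi(x/4).$$
These two trees have $e^{O(s+x)}$ leaves and depth $e^{O(r+x)}$, which is within budget because $x\le2Lr$.

If $x=c^L\Lambda$, we have reached $\Psi_L$ up to the losses allowed in Section 2.1. If $x=2Lr$, then $\psi(x/4)\ge ce^{Lr}$, and we have reached the other term of $U_L$. This proves Theorem 1(a). ∎

## 6 Deterministic classifiers and reuse

Theorem 1(a) includes deterministic weak learners. For lower bounds, such a learner can imitate noise, in the spirit of [4].

Suppose that the booster makes at most $K$ calls, with $K$ independent of the number of examples. Suppose also that its output sees an example only through the returned classifiers. At each call, group the examples by their label and their previous answers. In each group $B$, answer correctly on exactly the $\lceil(\frac12+\varepsilon)|B|\rceil$ heaviest examples. This learner has edge $\varepsilon$.

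As the number of equally weighted examples grows, the joint law of the $K$ answers given the label converges to that of the noise learner. Theorem 1(b) therefore holds in this limit whenever no run reads a classifier twice.

Deterministic outputs can also be stored and read again. A *stack of $L$ layers* is a collection of decision trees in which any node may read any weak classifier, or the output of any tree in an earlier layer. One tree gives the final output. The next bound uses the restriction method, as in [11].

**Theorem 2.** *Let the label be uniform, and let each stored weak answer be right independently with probability $\frac12+\varepsilon$. A stack of $L$ layers with $T\ge2$ nodes in total and error at most $1/3$ satisfies*
$$\ln T\ge c\,\varepsilon^{-1/(L-1/2)}.$$

*Proof.* A random restriction of rate $p$ leaves each variable free with probability $p$, and otherwise fixes it uniformly. Håstad's switching lemma [16] states that a CNF of width $m$ then has decision-tree depth at least $t$ with probability at most $(C_0pm)^t$, where $C_0\ge1$ is absolute.

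Put $m=\lceil C\ln T\rceil$. Call a function *simple* if the cube has a partition into subcubes, each fixing at most $m$ variables, on which it is constant. A simple function and its negation both have CNFs of width $m$.

First apply a restriction of rate $1/2$. A path of the first layer that reads more than $m$ distinct variables survives with probability at most $(3/4)^m$. If none survives, every tree of that layer is simple.

Suppose that all earlier layers are simple. The indicator of a leaf in the next layer is a conjunction of simple functions, hence a CNF of width $m$. After a restriction of rate $1/(2C_0m)$, it has a decision tree of depth at most $m$, except with probability $2^{-m}$. The accepting paths for all the leaves of one tree partition the cube. That tree is therefore simple.

There are at most $2T$ leaves in total. Thus the output becomes simple, with probability at least $9/10$, under a restriction of rate
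$$\pi=\tfrac12(2C_0m)^{-(L-1)}.$$

Put $\mu=2\varepsilon/\pi$. We claim that $m\mu^2\ge c$, which is clear if $\mu>1$. Otherwise, giving the free variables mean $\mu y$ reproduces the original law of the weak answers. Some restriction with a simple output then has error $\delta\le10/27$. Write $|B|$ for the number of variables fixed by a cell $B$ of its partition. The first inequality of (8) gives
$$2\sqrt{\delta(1-\delta)}\ge\sum_B2^{-|B|}(1-\mu^2)^{|B|/2}\ge(1-\mu^2)^{m/2}.$$
Hence $m\mu^2\ge(7/27)^2$, proving the claim. It follows that $\varepsilon^2(2C_0m)^{2L-1}\ge c$. ∎

For fixed $L$, a matryoshka of level $L+1$ needs only $\ln T=O(\varepsilon^{-1/L})$. One more level therefore gives a superpolynomial saving, even over stacks with unrestricted reuse.

## 7 Discussion and conclusions

Theorem 1 determines the trade-off among nesting, size, run time and training error for probabilistic weak classifiers, up to constant powers of size and run time. At this precision, the inner levels need only two kinds of tree. A vote gains a factor $\sqrt s$, a cascade gains a factor $r$, and no other shape does better. This explains why the run time must reach $\exp\sqrt{\ln T}$, for fixed $L$ and constant error, before extra time reduces the size.

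Three questions remain. With stored deterministic outputs and $L\ge2$, the exponent of $1/\varepsilon$ in $\ln T$ lies between $1/(L-\frac12)$ and $1/(L-1)$, and we have not closed this gap. When $L$ is of order $\ln(1/\varepsilon)$, our bounds give polynomial size without identifying its degree. Finally, our booster is given the edge, and it would be useful to reach the same bounds with a parameter-free rule like that of [1].

## References

1. E. Grossmann. A theory of probabilistic boosting, decision trees and matryoshki. arXiv:cs/0607110, 2006.
2. M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *JCSS* 58, 1999.
3. R. Schapire. The strength of weak learnability. *Machine Learning* 5, 1990.
4. Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation* 121, 1995.
5. L. Valiant. Short monotone formulae for the majority function. *J. Algorithms* 5, 1984.
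6. R. Boppana. Amplification of probabilistic Boolean formulas. *Advances in Computing Research* 5, 1989.
7. M. Ajtai. $\Sigma^1_1$-formulae on finite structures. *Annals of Pure and Applied Logic* 24, 1983.
8. R. O'Donnell and K. Wimmer. Approximation by DNF: examples and counterexamples. *ICALP*, 2007.
9. K. Amano. Bounds on the size of small depth circuits for approximating majority. *ICALP*, 2009.
10. B. Rossman and S. Srinivasan. Separation of AC⁰[⊕] formulas and circuits. arXiv:1702.03625, 2017.
11. G. Cohen, A. Ganor and R. Raz. Two sides of the coin problem. *RANDOM*, 2014.
12. N. Limaye, K. Sreenivasaiah, S. Srinivasan, U. Tripathi and S. Venkitesh. A fixed-depth size-hierarchy theorem for AC⁰[⊕] via the coin problem. *STOC*, 2019.
13. R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM J. Computing* 37, 2007.
14. C. H. Lee and E. Viola. The coin problem for product tests. *ACM Transactions on Computation Theory* 10, 2018.
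15. L. P. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR* 21, 2020.
16. J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986. For the decision-tree form, see R. O'Donnell, *Analysis of Boolean Functions*, 2014, Chapter 4.
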